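\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{hip}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\Large\bf Consistent Approximations in Impulsive Optimal Control:\\
a Short Proof of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\it We give a short proof of the theorem of Porto, Silva and Silva on consistent Euler approximations to an impulsive optimal control problem with $C^1$, Lipschitz, control-affine dynamics. The proof consists of one Gronwall estimate and one averaging construction. The statement needs a correction, because its controllability hypothesis holds only when there is no initial state. We delete that hypothesis and prove consistency when the tolerance $\varepsilon_N\to0$ in the discrete state constraint satisfies $N\varepsilon_N\to\infty$. The original tolerance $1/N$ is also covered if the strictly feasible controls are dense in the feasible set. An example shows that, for general data, the condition $N\varepsilon_N\to\infty$ cannot be weakened.}

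\section{Introduction}

This paper concerns the discretization of optimal control problems driven by a measure. In Polak's theory of consistent approximations \cite{Polak93}, \cite{Polak97}, a problem is replaced by finite-dimensional problems that epi-converge to it, and an inequality is required between functions that measure stationarity. Porto, Silva and Silva \cite{PSS} (see also the thesis \cite{Porto}) applied this theory to a reparametrized impulsive problem with the state constraint $|y|\le L$. They used Euler's method with $N$ steps and relaxed the constraint to $|y|\le L+1/N$. Their main result, Theorem 6, asserts that these approximations are consistent. Its proof passes through the theorems of Helly, Banach--Steinhaus and Arzel\`a--Ascoli, weak compactness in $L^2$ and a compactness theorem for impulsive controls. We know of no other approach to that result.

The statement requires care. Hypothesis 1(c) of \cite{PSS} asks that every point of $\R^n$ be reachable from every initial state without leaving the ball $|y|\le L$. This is impossible unless the set of initial states is empty, so the printed theorem is vacuous. If one asks only that the points of the ball be reachable, the theorem is false, as we show in Section \ref{s:ex}. The gap is in the proof of Theorem 3 of \cite{PSS}, where the rate $1/N$ is inferred from convergence alone.

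Our tools have well-known sources. Graph completions, and the continuity of trajectories with respect to uniform convergence of equi-Lipschitz primitives of the inputs, go back to Bressan and Rampazzo \cite{BR}; Lemma \ref{l:euler} is an Euler version of that continuity. Euler schemes for impulsive systems were studied by Wolenski and \v{Z}abi\'c \cite{WZ}, and approximations of the value function by Camilli and Falcone \cite{CF}.

For ordinary control systems, averaging a control over the grid is a standard device; see, for example, \cite{BT}. Euler's method under state constraints is analysed by Baier, Chahma and Lempio \cite{BCL} and by Rieger \cite{Rieger}. Rieger enlarges the scheme by the size of its error so as to retain all feasible trajectories, and he uses a rotation to show that some modification is needed. We use both ideas, enlarging the constraint instead of the scheme.

The aim of this work is to prove the conclusion of Theorem 6 of \cite{PSS}, with the same distances and the same functions $\gamma$, $\gamma^{C,N}$, without controllability and without compactness arguments. We write the relaxed constraint as $|y|\le L+\varepsilon_N$, with $\varepsilon_N\to0$. Under the regularity hypotheses of \cite{PSS}, Theorem \ref{t:main} gives consistency if either $N\varepsilon_N\to\infty$ or the strictly feasible controls are dense in the feasible set. It formally contains the printed theorem. The simplification comes from using the derivative of the graph completion as the control variable. The impulsive controls then form a convex subset of $L^1$, and their distance induces the $L^1$ topology.

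Sections \ref{s:th}--\ref{s:pb} fix the setting. Section \ref{s:app} has the two lemmas, and Section \ref{s:main} the theorem and the convergence of minimizers. The next two sections are not needed for that proof. Section \ref{s:ex} gives the counterexample, which also shows that $\gamma$ need not vanish at local minimizers. Section \ref{s:opt} supplies functions that do. Section \ref{s:con} has the conclusions.

\section{Theory of Consistent Approximations}\label{s:th}

Let $\cN=\{2^k:k\ge1\}$. Consider the problems
$$
(P)\;\;\min_{\eta\in S}J(\eta),\qquad\qquad (P_N)\;\;\min_{\eta\in S_N}J_N(\eta),\quad N\in\cN,
$$
where $S$ and $S_N$ lie in a common space $B$. Sequences indexed by $N$ need only be defined for large $N$.

\begin{definition}\label{d:cons}
Let $\gamma:S\to\R$ and $\gamma_N:S_N\to\R$. The pairs $(P_N,\gamma_N)$ are consistent approximations to $(P,\gamma)$ if:
\begin{itemize}
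\item[a)] every $\eta\in S$ is the limit of some $\eta_N\in S_N$ with $\limsup J_N(\eta_N)\le J(\eta)$;
\item[b)] if $\eta_N\in S_N$ and $\eta_N\to\eta\in B$ along an infinite subset of $\cN$, then $\eta\in S$ and $\liminf J_N(\eta_N)\ge J(\eta)$ along that subset;
\item[c)] if $\eta_N\in S_N$ and $\eta_N\to\eta\in S$, then $\limsup\gamma_N(\eta_N)\le\gamma(\eta)$.
\end{itemize}
Conditions a) and b) together are called epi-convergence.
\end{definition}

An {\bf optimality function} for a problem is a nonpositive, upper semicontinuous function on its feasible set that vanishes at all local minimizers. We treat this property separately from a)--c), as is done in Theorems 5 and 6 of \cite{PSS}.

\section{The Impulsive System}\label{s:sys}

Let $T>0$, let $\cC\subset\R^n$ be closed and convex, let $U\subset\R^m$ be nonempty, compact and convex, and let $K\subset\R^q_+$ be a closed convex cone. On $\R^q$ we use the norm $|v|=\sum_j|v^j|$, which is additive on $K$. The norm on $\R^n$ is Euclidean, and $\|\cdot\|_p$ is the norm of $L^p[0,1]$. The system is
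$$
dx=f(x,u)\,dt+g(x)\,d\Omega,\qquad t\in[0,T],\quad x(0)=\xi\in\cC,\quad u(t)\in U.
$$
An impulsive control $\Omega$ consists of a $K$-valued Borel measure $\mu$ on $[0,T]$, its variation $|\mu|=\sum_j\mu^j$, and, for each atom $t$, a measurable function $\psi_t:[0,1]\to K$ with $|\psi_t|=|\mu|(\{t\})$ a.e.\ and $\int_0^1\psi_t=\mu(\{t\})$. We put $\psi_t=0$ when $t$ is not an atom. The set of impulsive controls is $\cP$.

\begin{hip}\label{h}
We have $f(x,u)=h_0(x)+\sum_{i=1}^m u^ih_i(x)$, and the matrix function $G=(h_0,h_1,\dots,h_m,g)$ is $C^1$ and globally Lipschitz. The cost $f^0:\R^n\times\R^n\to\R$ is $C^1$.
\end{hip}

This assumption is in force throughout. It follows from Hypothesis 1(a),(b) of \cite{PSS}, where $f$ is linear in $u$.

\subsection{The Reparametrized System}

Put $\ell=T+|\mu|([0,T])$, $\pi(t)=(t+|\mu|([0,t]))/\ell$ and $\pi(0-)=0$. The intervals $I_t=[\pi(t-),\pi(t)]$ partition $[0,1]$. The {\bf graph completion} $(\theta,\phi)$ of $\Omega$ is given, at $s=\pi(t-)+\sigma|I_t|$ with $\sigma\in[0,1]$, by
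$$
\theta(s)=t,\qquad \phi(s)=\mu([0,t))+\int_0^\sigma\psi_t .
$$
The function $\theta$ is nondecreasing, the increments of $\phi$ lie in $K$, and $\theta(s)+|\phi(s)|=\ell s$. Hence both functions are Lipschitz, and $a=\dot\theta$, $v=\dot\phi$ satisfy
\begin{equation}\label{e:P}
a\ge0,\quad v\in K,\quad a+|v|=\ell\quad\mbox{a.e.},\qquad \int_0^1a=T.
\end{equation}
Moreover,
\begin{equation}\label{e:mu}
\mu([0,t])=\int_0^1v(s)\,\mathbf 1_{\{\theta(s)\le t\}}\,ds .
\end{equation}
Conversely, if $(a,v)$ satisfies \eqref{e:P} for some constant $\ell$, we recover an impulsive control by putting $\theta(s)=\int_0^sa$, defining $\mu$ by \eqref{e:mu}, and taking $\psi_t(\sigma)=|I_t|\,v(\min I_t+\sigma|I_t|)$ with $I_t=\theta^{-1}(t)$. We therefore identify $\cP$ with the set of these pairs. It is convex, since the norm is additive on $K$.

Let $B=\R^n\times L^\infty([0,1];\R^m)\times\cP$ and
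$$
\tilde S_C=\{\eta=(\xi,u,a,v)\in B:\ \xi\in\cC,\ u(s)\in U\mbox{ a.e.}\}.
$$
The {\bf input} of $\eta$ is the bounded function $w=(a,au,v)$, and we write $W(s)=\int_0^sw$. The reparametrized system $\dot y=f(y,u)\dot\theta+g(y)\dot\phi$ becomes
\begin{equation}\label{e:ode}
y(s)=\xi+\int_0^sG(y(\sigma))\,w(\sigma)\,d\sigma .
\end{equation}
It has a unique solution $y^\eta$, which is Lipschitz. Objects attached to a second control $\eta'$ carry a prime.

\section{The Impulsive Optimal Control Problem}\label{s:pb}

Fix $L>0$ and put $E(\eta)=(y^\eta(0),y^\eta(1))$. The reparametrized problem is
$$
(P_{rep})\quad\min_{\eta\in S_C}J(\eta),\qquad J=f^0\circ E,\qquad S_C=\{\eta\in\tilde S_C:\|y^\eta\|_\infty\le L\}.
$$
With $F(t)=(\mu,|\mu|)([0,t])$, the distance functions of \cite{PSS} are
\begin{align*}
\bar d(\eta,\eta')&=|\xi-\xi'|+\|u-u'\|_2^2+|F(T)-F'(T)|+\int_0^T|F-F'|\,dt+\|\phi-\phi'\|_\infty,\\
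d(\eta,\eta')&=\bar d(\eta,\eta')+\|a-a'\|_1+\|v-v'\|_1 .
\end{align*}
Convergence in $B$ means convergence for $d$. Since $\cC$ and $U$ are closed, $\tilde S_C$ is closed in $B$.

\begin{obs}\label{o:norm}
On $\tilde S_C$, convergence for $d$ is the same as convergence in the norm
$$
\|\eta\|=|\xi|+\|u\|_1+\|a\|_1+\|v\|_1 .
$$
The functions $d$ and $\bar d$ are jointly continuous, and $\eta\mapsto w\in L^1$ is continuous.
\end{obs}

\begin{proof}
For $U$-valued functions, $L^1$ and $L^2$ convergence coincide. By \eqref{e:mu} and Fubini's theorem,
$$
\int_0^T|\mu([0,t])-\mu'([0,t])|\,dt\le T\|v-v'\|_1+\|v\|_1\|\theta-\theta'\|_\infty,
$$
and $\|\theta-\theta'\|_\infty\le\|a-a'\|_1$. As $|\mu|=\sum_j\mu^j$, the function $F\in L^1[0,T]$ depends continuously on $\eta$ in the norm. So do $\phi\in L^\infty$ and $F(T)=(\phi(1),|\phi(1)|)$. This proves the assertions on $d$ and $\bar d$. Finally, $\|a'u'-au\|_1\le\|u'\|_\infty\|a'-a\|_1+\|a\|_\infty\|u'-u\|_1$.
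\end{proof}

\section{Approximated Problems}\label{s:app}

For $N\in\cN$, call the intervals $[k/N,(k+1)/N)$ {\bf cells}, and put $[s]_N=\lfloor Ns\rfloor/N$. Let $\tilde S_{C,N}$ be the convex set of those $\eta\in\tilde S_C$ for which $u,a,v$ are constant on each cell and $a>0$. Their measures have piecewise linear distribution functions, with the strictly increasing nodes $\theta(k/N)$.\footnote{In \cite{PSS} the discrete controls are described by their nodes, and it is not specified whether $a+|v|$ must be constant. Our proofs work under either reading: the discrete controls that we construct have this property, and we never use it for the others.} The Euler polygon $y_N^\eta$ of such a control is the solution of
\begin{equation}\label{e:euler}
y(s)=\xi+\int_0^sG(y([\sigma]_N))\,w(\sigma)\,d\sigma .
\end{equation}
Fix tolerances $\varepsilon_N\ge0$ with $\varepsilon_N\to0$, and put $E_N(\eta)=(y_N^\eta(0),y_N^\eta(1))$ and $J_N=f^0\circ E_N$. The approximated problems are
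$$
(P^{C,N}_{rep})\quad\min_{\eta\in S_{C,N}}J_N(\eta),\qquad S_{C,N}=\{\eta\in\tilde S_{C,N}:\|y_N^\eta\|_\infty\le L+\varepsilon_N\}.
$$
We let the index $N=\infty$ stand for the undiscretized objects: $[s]_\infty=s$, $\varepsilon_\infty=0$, $\tilde S_{C,\infty}=\tilde S_C$ and $y^\eta_\infty=y^\eta$.

\begin{lemma}\label{l:euler}
Given $\eta\in\tilde S_C$ and $R>0$, there is a constant $c$ such that
$$
\|y_N^{\eta'}-y^\eta\|_\infty\le c\left(|\xi'-\xi|+\|W'-W\|_\infty+1/N\right)
$$
for all $N\in\cN\cup\{\infty\}$ and all $\eta'\in\tilde S_{C,N}$ with $\|w'\|_1\le R$.
\end{lemma}

\begin{proof}
Write $y=y^\eta$, $z=y_N^{\eta'}$ and $H=G\circ y$. Let $k_G$ and $k_H$ be Lipschitz constants of $G$ and $H$. By \eqref{e:ode} and \eqref{e:euler},
\begin{align*}
z(s)-y(s)=\xi'-\xi&+\int_0^sH\,(w'-w)\,d\sigma+\int_0^s\big(H([\sigma]_N)-H(\sigma)\big)w'\,d\sigma\\
&+\int_0^s\big(G(z([\sigma]_N))-G(y([\sigma]_N))\big)w'\,d\sigma .
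\end{align*}
Integration by parts bounds the first integral by $(\|H\|_\infty+k_H)\|W'-W\|_\infty$. The second is at most $k_HR/N$. The third is at most $k_G\int_0^s e\,|w'|\,d\sigma$, where $e(s)=\max_{[0,s]}|z-y|$. Gronwall's inequality for $e$ gives
$$
e(1)\le \exp(k_GR)\big(|\xi'-\xi|+(\|H\|_\infty+k_H)\|W'-W\|_\infty+k_HR/N\big).\qedhere
$$
\end{proof}

Since $\|W'-W\|_\infty\le\|w'-w\|_1$, Lemma \ref{l:euler} and Observation \ref{o:norm} show that $\eta\mapsto y^\eta$ is continuous for the uniform norm, and that, along any infinite subset of $\cN$,
\begin{equation}\label{e:conv}
\eta_N\in\tilde S_{C,N},\quad\eta_N\to\eta\qquad\Longrightarrow\qquad\|y_N^{\eta_N}-y^\eta\|_\infty\to0 .
\end{equation}

Next we approximate a given control by discrete ones whose polygons have error $O(1/N)$. To preserve the integral of $au$, we average $u$ with the weight $a$. Where $a$ is small, this weighted average may be far from $u$, so there we use it on only one cell out of $M$.

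\begin{lemma}\label{l:avg}
Given $\eta\in\tilde S_C$, there are a constant $c$ and controls $\eta_{M,N}\in\tilde S_{C,N}$, for $M\le N$ in $\cN$, such that
$$
\|y_N^{\eta_{M,N}}-y^\eta\|_\infty\le\frac{cM}{N},\qquad\qquad\limsup_{N\to\infty}\|\eta_{M,N}-\eta\|\le\frac cM .
$$
\end{lemma}

\begin{proof}
Divide $[0,1]$ into blocks of $M$ consecutive cells, and let a bar denote the average over each block. Put $u^*=\overline{au}/\bar a$, or $u^*=\bar u$ if $\bar a=0$. By convexity, $\bar u,u^*\in U$ and $\bar v\in K$. By \eqref{e:P}, $\bar a+|\bar v|=\ell$. Define step functions $u',\alpha,\beta$ on each block as follows.
\begin{itemize}
\item If $\bar a\ge\ell/M$, let $(u',\alpha,\beta)=(u^*,\bar a,\bar v)$.
\item If $\bar a<\ell/M$, let $(u',\alpha)=(u^*,M\bar a)$ on the first cell and $(u',\alpha)=(\bar u,0)$ on the others, and let $\beta=\frac{\ell-\alpha}{\ell-\bar a}\,\bar v$.
\end{itemize}
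In both cases $\beta\in K$, $\alpha+|\beta|=\ell$, and $(\alpha,\alpha u',\beta)$ has the same average over the block as $w$. To make the time steps positive, set
$$
(a',v')=\Big(1-\frac1N\Big)(\alpha,\beta)+\frac1N(T,0),\qquad \eta_{M,N}=(\xi,u',a',v')\in\tilde S_{C,N}.
$$

The functions $w$, $(\alpha,\alpha u',\beta)$ and $w'$ are bounded by $R=\ell(1+\max_{x\in U}|x|)$. The primitives of the first two agree at the ends of the blocks, and the last two differ by at most $2R/N$. Hence $\|W'-W\|_\infty\le2R(M+1)/N$, and Lemma \ref{l:euler} gives the first estimate.

On a block of the first kind,
$$
|u'-\bar u|=\big|\overline{a(u-\bar u)}\big|/\bar a\le M\,\overline{|u-\bar u|}.
$$
On a block of the second kind, $u'=\bar u$ outside the first cell, and the function $|\beta-\bar v|=|\alpha-\bar a|$ has average at most $2\bar a\le 2\ell/M$. Therefore
$$
\|\eta_{M,N}-(\xi,\bar u,\bar a,\bar v)\|\le M\|u-\bar u\|_1+\frac{\operatorname{diam}U+4\ell}{M}+\frac{2\ell}{N}.
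$$
Fix $M$ and let $N\to\infty$. The block averages of an integrable function converge to it in $L^1$: this is clear for continuous functions, and averaging does not increase the $L^1$ norm. The second estimate follows.
\end{proof}

\section{Consistent Approximations}\label{s:main}

For $N\in\cN\cup\{\infty\}$ and $\eta,\zeta\in S_{C,N}$, put
$$
\Phi_N(\eta,\zeta)=\big\langle\nabla f^0(E_N(\eta)),E_N(\zeta)-E_N(\eta)\big\rangle+\tfrac12\bar d(\eta,\zeta),\qquad
\gamma^{C,N}(\eta)=\inf_{\zeta\in S_{C,N}}\Phi_N(\eta,\zeta),
$$
and let $\gamma=\gamma^{C,\infty}$. These are the functions of \cite{PSS}; we do not need the infima to be attained. They are finite because $E_N$ is bounded on $S_{C,N}$, nonpositive because $\Phi_N(\eta,\eta)=0$, and upper semicontinuous as infima of continuous functions.

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{h} holds, that $0\le\varepsilon_N\to0$, and that at least one of the following conditions is satisfied:
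\begin{itemize}
\item[(H1)] $N\varepsilon_N\to\infty$;
\item[(H2)] the set $\{\eta\in S_C:\|y^\eta\|_\infty<L\}$ is dense in $S_C$.
\end{itemize}
Then the pairs $(P^{C,N}_{rep},\gamma^{C,N})$ are consistent approximations to $(P_{rep},\gamma)$.
\end{theorem}

\begin{proof}
We check the conditions of Definition \ref{d:cons}, beginning with b).

b) Let $\eta_N\in S_{C,N}$ and $\eta_N\to\eta$. Then $\eta\in\tilde S_C$, and \eqref{e:conv} gives $\|y^\eta\|_\infty\le L$ and
\begin{equation}\label{e:val}
J_N(\eta_N)\to J(\eta).
\end{equation}

a) By \eqref{e:val}, it suffices to show that $\dist(\eta,S_{C,N})\to0$ for every $\eta\in S_C$, the distance being taken in the norm. Suppose first that
\begin{equation}\label{e:slack}
N\big(L+\varepsilon_N-\|y^\eta\|_\infty\big)\to\infty .
\end{equation}
For fixed $M$, the first estimate of Lemma \ref{l:avg} shows that $\eta_{M,N}\in S_{C,N}$ for large $N$. The second gives $\limsup_N\dist(\eta,S_{C,N})\le c/M$, and $M$ is arbitrary. Under (H1), every $\eta\in S_C$ satisfies \eqref{e:slack}. Under (H2), a dense subset of $S_C$ does, which is enough because the functions $\dist(\cdot,S_{C,N})$ are $1$-Lipschitz.

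c) Let $\eta_N\in S_{C,N}$ converge to $\eta$. Given $\zeta\in S_C$, use a) to choose $\zeta_N\in S_{C,N}$ with $\zeta_N\to\zeta$. By \eqref{e:conv} and the continuity of $\nabla f^0$ and $\bar d$,
$$
\limsup\gamma^{C,N}(\eta_N)\le\lim\Phi_N(\eta_N,\zeta_N)=\Phi_\infty(\eta,\zeta).
$$
Take the infimum over $\zeta$.
\end{proof}

\begin{obs}
Theorem 6 of \cite{PSS}, as printed, is contained in the case $\varepsilon_N=1/N$: its controllability hypothesis forces $\cC=\emptyset$, and then (H2) is trivial. The choice $\varepsilon_N=N^{-1/2}$ gives consistency under Assumption \ref{h} alone.
\end{obs}

The convergence of minimizers follows by the usual argument \cite{Polak97}.

\begin{cor}\label{c:min}
Under the hypotheses of Theorem \ref{t:main}, let $r\in(0,\infty]$ be independent of $N$. Suppose that $\eta_N$ minimizes $J_N$ over $\{\zeta\in S_{C,N}:d(\zeta,\eta_N)<r\}$ and that $\eta_N\to\eta$. Then $\eta$ minimizes $J$ over $\{\zeta\in S_C:d(\zeta,\eta)<r\}$, and $J_N(\eta_N)\to J(\eta)$.
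\end{cor}

\begin{proof}
By b), $\eta\in S_C$. Let $\zeta\in S_C$ with $d(\zeta,\eta)<r$, and choose $\zeta_N\in S_{C,N}$ with $\zeta_N\to\zeta$. For large $N$ we have $d(\zeta_N,\eta_N)<r$, so $J_N(\eta_N)\le J_N(\zeta_N)$. Now apply \eqref{e:val} to both sides.
\end{proof}

The case $r=\infty$ is that of global minimizers. For local minimizers, a common radius is also used in the proof of Theorem 7 of \cite{PSS}, and it cannot be omitted. Indeed, take $n=1$, $G=0$, $\cC=[-L,L]$, and a cost equal to $\xi^5\sin(1/\xi)$ for initial states $\xi$ near $0$. This function has local minimizers tending to $0$, but $0$ is not one.

\section{A Lower Bound on the Tolerance}\label{s:ex}

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and let $\chi$ be a smooth function with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. Take $T=L=1$, $\cC=\{e_1\}$, $U=\{0\}$, $K=\R^3_+$ and $f=0$, and let $g$ have the columns
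$$
g_1(x)=e_3\times x,\qquad g_2(x)=e_2\times x,\qquad g_3(x)=-\chi(x_1^2+x_2^2)\,e_3 .
$$
Let $f^0(\xi,x)=\rho\sqrt{1+|x|^2}$ with $\rho>0$. These data satisfy Assumption \ref{h} and Hypothesis 1(a),(b) of \cite{PSS}. The example is a controllable variant of the rotation in \cite[Example 5]{Rieger}.

\begin{prop}\label{p:ex}
For these data:
\begin{itemize}
\item[i)] every $x\in\R^3$ is reached from $e_1$ by a trajectory with $\|y\|_\infty\le\max\{1,|x|\}$;
\item[ii)] if $\varepsilon_N\to0$ and $(P^{C,N}_{rep})$ epi-converges to $(P_{rep})$, then $N\varepsilon_N\to\infty$;
\item[iii)] for large $\rho$, the problem $(P_{rep})$ has a local minimizer at which $\gamma<0$.
\end{itemize}
\end{prop}

\begin{proof}
i) Follow $g_2$ from $e_1$ to $e_3$, then $g_3$ along the vertical axis to $-|x|e_3$, and then $g_2$ and $g_1$ along the sphere to $x$. A measure with piecewise constant density produces this motion.

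ii) For $\kappa\ge0$, let $\eta^\kappa$ be the control with $a=1$ and $v=\kappa e_1$. Its trajectory $(\cos\kappa s,\sin\kappa s,0)$ is feasible and has length $\kappa$. By epi-convergence there are $\eta_N\in S_{C,N}$ with $\eta_N\to\eta^\kappa$. Let $z_0,\dots,z_N$ be the vertices of $y_N^{\eta_N}$, and let $\Lambda_N$ be its length. By \eqref{e:conv}, $g_3$ vanishes at all these vertices when $N$ is large. Then $z_{k+1}-z_k$ is orthogonal to $z_k$, so
$$
(1+\varepsilon_N)^2\ge|z_N|^2=1+\sum_{k=0}^{N-1}|z_{k+1}-z_k|^2\ge1+\frac{\Lambda_N^2}{N}.
$$
Length is lower semicontinuous under uniform convergence, so $\liminf\Lambda_N\ge\kappa$. Thus $\liminf N\varepsilon_N\ge\kappa^2/2$ for every $\kappa$.

iii) The trajectories of the controls near $\eta^0$ stay near $e_1$, where $g_3=0$. They therefore remain on the unit sphere. So $J$ is constant near $\eta^0$, which is a local minimizer. By i), some $\zeta\in S_C$ has $y^\zeta(1)=0$. Then $\gamma(\eta^0)\le-\rho/\sqrt2+\frac12\bar d(\eta^0,\zeta)$, which is negative for large $\rho$.
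\end{proof}

By i) and ii), the tolerance $1/N$ fails under both natural repairs of the controllability hypothesis: restricting the targets to the ball, or allowing the trajectories to leave it. By iii), the assertion that $\gamma$ is an optimality function (Theorem 5 of \cite{PSS}) also fails under both repairs.

\section{Optimality Functions}\label{s:opt}

We now replace $\gamma$ and $\gamma^{C,N}$ by functions of Fritz John type, modelled on those of \cite{Polak97} and \cite{VGBS}. Let $N\in\cN\cup\{\infty\}$, $\eta\in S_{C,N}$, $y=y_N^\eta$ and $\zeta=(\xi',u',a',v')\in\tilde S_{C,N}$. Let $p$ solve the linearized equation
\begin{equation}\label{e:lin}
p(s)=p(0)+\int_0^s\big(A(\sigma)\,p([\sigma]_N)+b(\sigma)\big)\,d\sigma,
\end{equation}
where $p(0)=\xi'-\xi$ and
\begin{align*}
A(\sigma)x&=\big(DG(y([\sigma]_N))x\big)w(\sigma),\\
b(\sigma)&=G(y([\sigma]_N))\big(a'-a,\ (a'-a)u+a(u'-u),\ v'-v\big)(\sigma).
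\end{align*}
Define
$$
\Psi_N(\eta,\zeta)=\max\Big\{\big\langle\nabla f^0(E_N(\eta)),(p(0),p(1))\big\rangle,\ \|y+p\|_\infty-L-\varepsilon_N\Big\}
$$
and $\Gamma_N(\eta)=\inf\{\Psi_N(\eta,\zeta):\zeta\in\tilde S_{C,N}\}$.

\begin{theorem}\label{t:opt}
Under the hypotheses of Theorem \ref{t:main}, $\Gamma_\infty$ and $\Gamma_N$ are optimality functions for $(P_{rep})$ and $(P^{C,N}_{rep})$, and the pairs $(P^{C,N}_{rep},\Gamma_N)$ are consistent approximations to $(P_{rep},\Gamma_\infty)$.
\end{theorem}

\begin{proof}
Let $p$ solve an equation of the form \eqref{e:lin} with $N=\infty$, and let $p_j$ solve one with data $A_j,b_j,N_j$. Gronwall's inequality gives
\begin{equation}\label{e:stab}
\|p_j-p\|_\infty\le \exp(\|A_j\|_1)\big(|p_j(0)-p(0)|+\|A_j\,p([\cdot]_{N_j})-Ap\|_1+\|b_j-b\|_1\big).
\end{equation}
The right side tends to $0$ if $p_j(0)\to p(0)$, $(A_j,b_j)\to(A,b)$ in $L^1$ and $N_j\to\infty$, the value $N_j=\infty$ being allowed. By Observation \ref{o:norm} and Lemma \ref{l:euler}, the data in \eqref{e:lin} converge in this way when $\eta$ and $\zeta$ converge and $N_j\to\infty$. Hence $\Psi_\infty$ is continuous, and $\Psi_N(\eta_N,\zeta_N)\to\Psi_\infty(\eta,\zeta)$ whenever $\eta_N\to\eta$ and $\zeta_N\to\zeta$. By Lemma \ref{l:avg}, every $\zeta\in\tilde S_C$ is a limit of controls $\zeta_N\in\tilde S_{C,N}$. So c) follows as in Theorem \ref{t:main}, while a) and b) are unchanged.

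For finite $N$, $\Psi_N$ is continuous because it is computed by a finite recursion. Thus every $\Gamma_N$ is upper semicontinuous, and $-L-\varepsilon_N\le\Gamma_N(\eta)\le\Psi_N(\eta,\eta)=0$.

It remains to consider local minimizers. For $0<\lambda\le1$, let $\eta_\lambda=\eta+\lambda(\zeta-\eta)\in\tilde S_{C,N}$, with input $w_\lambda$ and trajectory $y_\lambda=y_N^{\eta_\lambda}$. We claim that $y_\lambda=y+\lambda p+o(\lambda)$ uniformly. For finite $N$ this is the chain rule. For $N=\infty$, the quotient $(y_\lambda-y)/\lambda$ solves \eqref{e:lin} with the coefficients
$$
A_\lambda x=\int_0^1\big(DG(y+\tau(y_\lambda-y))x\big)w\,d\tau,\qquad b_\lambda=G(y_\lambda)\,\frac{w_\lambda-w}{\lambda}.
$$
These tend to $A$ and $b$ in $L^1$, so \eqref{e:stab} proves the claim. Now suppose that $\Psi_N(\eta,\zeta)=-\delta<0$. Since $y+\lambda p=(1-\lambda)y+\lambda(y+p)$, we get
$$
\|y_\lambda\|_\infty\le L+\varepsilon_N-\lambda\delta+o(\lambda),\qquad J_N(\eta_\lambda)\le J_N(\eta)-\lambda\delta+o(\lambda).
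$$
So $\eta$ is not a local minimizer. Hence $\Gamma_N$ vanishes at every local minimizer.
\end{proof}

\section{Conclusions}\label{s:con}

In the variables $(\dot\theta,\dot\phi)$, the consistency of the Euler approximations reduces to a Gronwall estimate and an averaging construction. For $C^1$, Lipschitz, control-affine dynamics and a $C^1$ cost, consistency holds for every vanishing tolerance with $N\varepsilon_N\to\infty$, and no other vanishing tolerance works for all such problems. The tolerance $1/N$ of \cite{PSS} suffices when the strictly feasible controls are dense in the feasible set. In both cases the same argument applies to the functions $\Gamma_N$, which vanish at local minimizers.

\end{document}
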